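# A Scalar Convergence Proof for Learning Transition Models via Incremental Feature Dependency Discovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner that learns its transition model online needs a guarantee that the estimate approaches the right limit. Ure, Geramifard, Chowdhary and How gave one for incremental Feature Dependency Discovery with stochastic gradient descent (iFDD-SGD): with probability one, the estimate converges to the projection of the true model onto the span of all conjunctions of the initial features. Their argument rests on a general stochastic approximation theorem. We give a short, self-contained proof that needs no such theorem. The discovery threshold bounds the total error made at states with several active features. Up to a summable perturbation, each weight is therefore either constant or a one-dimensional running average.

## 1 Introduction

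Autonomous vehicles face failures whose probability depends on where they are and on the condition they are in. When a mission is modeled as a Markov Decision Process (MDP), this probability is an unknown function $p$ of the state. Ure et al. [11] estimate $p$ by a linear combination of binary features. They train the weights by stochastic gradient descent (SGD) and let iFDD [2] add conjunctions of features where errors accumulate. Their main result [11, Theorem 1] is that the estimate converges almost surely to the best approximation that the conjunctions can provide.

To see why this should have an elementary proof, take a robot learning the reliability of its GPS on a grid, with one feature per row and one per column. At first, each observation moves a row weight and a column weight together, so the weights form a coupled system. But the error of that observation is also charged to the conjunction of the row and the column. Once the charges pass a threshold, the cell receives a weight of its own and stops using the other two. Only a finite amount of error can ever pass through the coupled updates.

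This paper turns that observation into a proof of the full theorem. The initial features are arbitrary and need not distinguish the states, the threshold is any positive number, and the samples come from a Markov chain.

## 2 Related Work

### 2.1 Convergence of iFDD

Geramifard et al. [2] introduced iFDD and analyzed its convergence with temporal difference learning. Batch [3] and decentralized [10] versions followed. For iFDD-SGD, the simplest earlier proof that we know is the original one [11]. It notes that the feature set eventually stops growing, and then takes three steps:

1. It invokes a theorem of Kushner and Yin [5] for convergence of the vector recursion on the final features.
2. It uses the threshold to show that the limiting residual vanishes wherever several features are active.
3. It uses a lemma on the activation of undiscovered features to show that the residual is orthogonal to all of them.

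We take from [11] both the stabilization of the feature set and the division of states by their number of active features. The difference is that we apply the threshold *before* anything is known about convergence. It then yields a summability bound that decouples the weights, and the first and third steps are no longer needed.

### 2.2 Stochastic Approximation

General convergence theorems under Markov noise must control the stability of a vector iterate and its dependence on the noise [1, 5, 7]. We need only two classical scalar facts, and we prove both. Lemma 1 is an instance of McLeish's convergence theorem for mixingales [8], proved here by martingale approximation in the manner of Gordin [4]. Lemma 2 is the deterministic core of Robbins–Monro averaging [9]. Its proof uses the familiar device of adding the tail of the noise series to the iterate (see [5]).

## 3 Problem Definition

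Let $\mathcal S$ be a finite state space and $p:\mathcal S\to[0,1]$ an unknown function. Under a fixed policy, the learner sees states $s_l$ and outcomes $\zeta_l\in\{0,1\}$ for $l=0,1,\dots$. Write $\mathcal H_l$ for the history $(s_0,\zeta_0,\dots,s_{l-1},\zeta_{l-1},s_l)$. Given $\mathcal H_l$, the outcome $\zeta_l$ has mean $p(s_l)$ and the next state has law $P(s_l,\cdot)$. These two variables may be dependent, since the outcome can be part of the transition.

The assumptions are the two named in [11], which we spell out.

- **Ergodicity.** The matrix $P$ is irreducible and aperiodic. Its stationary distribution is denoted by $d$.
- **Diminishing step sizes.** The numbers $\alpha_l\ge0$ satisfy $\sum_l\alpha_l=\infty$ and $\sum_l\alpha_l^2<\infty$.

Let $f=\{\phi_1,\dots,\phi_n\}$ be the initial features, with $\phi_i:\mathcal S\to\{0,1\}$. We identify each nonempty set $g\subseteq\{1,\dots,n\}$ with the conjunction $\prod_{i\in g}\phi_i$, and write $\Omega(f)$ for the set of all conjunctions. The target is $\Pi^{\Omega(f)}p$, the orthogonal projection of $p$ onto their span in the inner product weighted by $d$.

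## 4 Estimation Method

### 4.1 Updating the Weights

At time $l$ the learner holds a family $F_l$ of conjunctions, starting from the singletons, and a weight $\theta^l_g$ for each $g\in F_l$. A subfamily $\mathsf A^l(s)\subseteq F_l$ is *active* at state $s$. The estimate, the sampled error and the SGD update are

$$
\hat p^l(s)=\sum_{g\in\mathsf A^l(s)}\theta^l_g,\qquad
\Delta_l=\zeta_l-\hat p^l(s_l),\qquad
\theta^{l+1}_g=\theta^l_g+\alpha_l\Delta_l\,\mathbf 1\{g\in\mathsf A^l(s_l)\}.
\tag{1}
$$

### 4.2 Activating and Discovering Features

We recall the two rules of iFDD [2]. The *pattern* of a state is $B(s)=\{i:\phi_i(s)=1\}$.

**Sparse activation.** Scan the members of $F_l$ contained in $B(s)$ from largest to smallest, with ties broken in a fixed way. Activate each one that is disjoint from those already activated.

**Discovery.** A *candidate* at step $l$ is a union $g\cup h\notin F_l$ with $g,h\in\mathsf A^l(s_l)$. Each candidate has $|\Delta_l|$ added to its counter, which starts at zero (see also [3, Section 2.4]). A candidate joins the family when its counter exceeds the threshold $\xi$. The starting value of a weight will not matter.

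We need only two properties of the activation rule, and the proof in [11] relies on both.

- **(A1)** The union of the active features at $s$ is $B(s)$. The active set depends on $s$ only through $B(s)$, and changes only when a feature is discovered.
- **(A2)** A step with two or more active features has a candidate.

Property (A1) holds because the singletons are always available. For (A2), the first feature activated is a largest member of $F_l$ inside $B(s)$. Its union with the second is larger still, and so lies outside $F_l$.

## 5 Theoretical Analysis

### 5.1 Preliminaries

We use two textbook facts.

- For a finite ergodic chain and a function $w$ with $\sum_s d(s)w(s)=0$, there are $K<\infty$ and $\rho\in(0,1)$ such that $\|P^jw\|_\infty\le K\rho^j$ for all $j\ge0$ [6, Theorem 4.9].
- A square-integrable martingale with $\sum_l\mathbb E(M_{l+1}-M_l)^2<\infty$ converges almost surely [12, Section 12.1].

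For each pattern $B$ that occurs in $\mathcal S$, define

$$
\mathcal S_B=\{s:B(s)=B\},\qquad
q_B=\frac{\sum_{s\in\mathcal S_B}d(s)p(s)}{d(\mathcal S_B)},\qquad
a^B_l=\alpha_l\mathbf 1\{s_l\in\mathcal S_B\}.
$$

Every conjunction is constant on each $\mathcal S_B$ and vanishes at states with empty pattern. Conversely, for $B\neq\emptyset$, the indicator $\prod_{i\in B}\phi_i\prod_{i\notin B}(1-\phi_i)$ of $\mathcal S_B$ expands into a linear combination of conjunctions. Hence $\Omega(f)$ has the same span as these disjoint indicators, and projecting onto it amounts to averaging:

$$
(\Pi^{\Omega(f)}p)(s)=
\begin{cases}q_{B(s)}&\text{if }B(s)\ne\emptyset,\\ 0&\text{if }B(s)=\emptyset.\end{cases}
\tag{2}
$$

### 5.2 Convergence of iFDD-SGD

The first lemma concerns the data alone and contains all the probability in the proof.

**Lemma 1.** *With probability one, for every pattern $B$, $\sum_l a^B_l=\infty$ and $\sum_l a^B_l(\zeta_l-q_B)$ converges.*

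*Proof.* It suffices to show that $\sum_l\alpha_lY_l$ converges almost surely for each of the choices

$$
Y_l=\mathbf 1\{s_l\in\mathcal S_B\}-d(\mathcal S_B),\qquad
Y_l=\mathbf 1\{s_l\in\mathcal S_B\}(\zeta_l-q_B).
$$

In both cases $|Y_l|\le1$, and $\mathbb E[Y_{l+j}\mid\mathcal H_l]=(P^jw)(s_l)$ for a function $w$ of mean zero under $d$. Therefore

$$
R_l=\sum_{k\ge l}\alpha_k\,\mathbb E[Y_k\mid\mathcal H_l]
\quad\text{satisfies}\quad
|R_l|\le\beta_l:=K\sum_{j\ge0}\rho^j\alpha_{l+j}.
$$

The triangle inequality in $\ell^2$ gives $\|\beta\|_2\le K\|\alpha\|_2/(1-\rho)<\infty$. By the tower property, $M_l=\sum_{k<l}\alpha_kY_k+R_l$ is a martingale. Its increments are bounded by the square-summable sequence $\alpha_l+\beta_l+\beta_{l+1}$, so it converges almost surely. Since $R_l\to0$, the series converges too. □

**Lemma 2.** *Suppose that $x_{l+1}=(1-a_l)x_l+u_l$ and $0\le a_l\le1$ for all large $l$. If $\sum_l a_l=\infty$ and $\sum_l u_l$ converges, then $x_l\to0$.*

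*Proof.* Put $r_l=\sum_{k\ge l}u_k$ and $y_l=x_l+r_l$. Then $r_l\to0$ and $y_{l+1}=(1-a_l)y_l+a_lr_l$. Given $\varepsilon>0$, for all large $l$ we have $|r_l|\le\varepsilon$, and hence

$$
|y_{l+1}|-\varepsilon\le(1-a_l)(|y_l|-\varepsilon).
$$

Iterating and using $\sum_l a_l=\infty$ gives $\limsup_l|y_l|\le\varepsilon$. Thus $y_l\to0$, and so $x_l\to0$. □

**Theorem 1** (Ure et al. [11]). *Assume ergodicity and diminishing step sizes. For every initial set $f$ of binary features and every threshold $\xi>0$, iFDD-SGD satisfies $\hat p^l\to\Pi^{\Omega(f)}p$ with probability one.*

*Proof.* Fix a sample path on which Lemma 1 holds. There are finitely many conjunctions, so $F_l$ is constant from some time $L$ on. We consider only $l\ge L$, when each pattern has a fixed active set. Call a nonempty pattern $B$ *whole* if it has one active feature, which by (A1) is $B$ itself. Otherwise call it *split*.

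*The errors at split patterns are summable.* By (A2), every visit to a split pattern adds $|\Delta_l|$ to the counter of a conjunction that is never discovered. No such counter exceeds $\xi$, so

$$
\sum_{l\ge L:\ B(s_l)\text{ split}}|\Delta_l|\le2^n\xi.
\tag{3}
$$

*Every weight converges.* Fix $g\in F_L$. Let $e_l$ be the increment of $\theta_g$ at step $l$ if $B(s_l)$ is split, and zero otherwise. The step sizes are bounded, so $\sum_l|e_l|<\infty$ by Eq. 3. If $g$ is not a whole pattern, then $\theta_g$ has no other increments and hence converges. If $g$ is a whole pattern $B$, then Eq. 1 reads

$$
\theta^{l+1}_B-q_B=(1-a^B_l)(\theta^l_B-q_B)+\big[a^B_l(\zeta_l-q_B)+e_l\big],
$$

and Lemmas 1 and 2 give $\theta^l_B\to q_B$.

*The limit is given by Eq. 2.* Let $s$ have pattern $B$. If $B$ is empty, then $\hat p^l(s)=0$. If $B$ is whole, then $\hat p^l(s)=\theta^l_B\to q_B$. If $B$ is split, then $\hat p^l(s)$ is a fixed sum of convergent weights and so has a limit. Moreover,

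$$
\sum_{l\ge L}a^B_l\big(\hat p^l(s)-q_B\big)=\sum_{l\ge L}a^B_l(\zeta_l-q_B)-\sum_{l\ge L}a^B_l\Delta_l
$$

converges by Lemma 1 and Eq. 3. Since $\sum_l a^B_l=\infty$, that limit must be $q_B$. □

The argument follows a single path, so it does not matter that $L$ depends on future samples. It also does not require the features to be linearly independent. When the states have distinct nonempty patterns, as with the coordinate features of [11, Eq. 10], Eq. 2 shows that the limit is $p$ itself.

### 5.3 Remarks on the Assumptions

Neither remark is needed for the proof above.

**Periodic chains.** Some authors use "ergodic" to mean only irreducible. Theorem 1 holds in that sense too, provided the step sizes are nonincreasing. Only Lemma 1 needs a different argument, and the standard one via the Poisson equation [1] applies. Irreducibility lets us write $w=v-Pv$ for some function $v$. Then $D_l=Y_l-v(s_l)+v(s_{l+1})$ is a bounded martingale difference, so $\sum_l\alpha_lD_l$ converges almost surely. The remaining series $\sum_l\alpha_l(v(s_l)-v(s_{l+1}))$ converges by Dirichlet's test.

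**Absolute errors.** The informal summary of iFDD in [11, Section 4.2] does not display the absolute value in the counter. It belongs to the algorithm [2, 3], and the theorem fails if it is dropped. Take three states with patterns $\{1\},\{2\},\{1,2\}$ and with $p=1,1,0$ respectively. Start from zero weights and let $\alpha_l\le\frac12$. Eq. 1 preserves the inequalities $\theta_1,\theta_2\le1$ and $\theta_1+\theta_2\ge0$. The error at the third state is then never positive, so a signed counter never exceeds $\xi$. The estimate keeps the form $(\theta_1,\theta_2,\theta_1+\theta_2)$ and cannot approach $\Pi^{\Omega(f)}p=(1,1,0)$.

## 6 Conclusion

We proved the convergence theorem of [11] by reading the discovery threshold as a bound on the total coupling between weights. Given that bound, the analysis reduces to one scalar recursion, and the limit is an explicit average over states with the same pattern. No convergence theorem for vector-valued stochastic approximation, stability argument, or analysis of the residual against undiscovered features is required.

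## References

[1] A. Benveniste, M. Métivier, and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[2] A. Geramifard, F. Doshi, J. Redding, N. Roy, and J. P. How. Online discovery of feature dependencies. In *International Conference on Machine Learning (ICML)*, pages 881–888, 2011.

[3] A. Geramifard, T. J. Walsh, N. Roy, and J. P. How. Batch-iFDD for representation expansion in large MDPs. In *Uncertainty in Artificial Intelligence (UAI)*, 2013. arXiv:1309.6831.

[4] M. I. Gordin. The central limit theorem for stationary processes. *Soviet Mathematics Doklady*, 10:1174–1176, 1969.

[5] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd edition. Springer, 2003.

[6] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[7] S. D. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. arXiv:2401.07844, 2024.

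[8] D. L. McLeish. A maximal inequality and dependent strong laws. *Annals of Probability*, 3(5):829–839, 1975.

[9] H. Robbins and S. Monro. A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3):400–407, 1951.

[10] N. K. Ure, G. Chowdhary, Y. F. Chen, J. P. How, and J. Vian. Distributed learning for planning under uncertainty problems with heterogeneous teams. *Journal of Intelligent and Robotic Systems*, 74(1–2):529–544, 2014.

[11] N. K. Ure, A. Geramifard, G. Chowdhary, and J. P. How. Adaptive planning for Markov decision processes with uncertain transition models via incremental feature dependency discovery. In *Machine Learning and Knowledge Discovery in Databases (ECML PKDD)*, 2012.

[12] D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.
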